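# Weisfeiler and Lehman Meet Tutte: CW Networks Determine Polyhedra and Flat Complexes up to Rotor Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

CW Networks pass messages between the vertices, edges and rings of a graph, and are as powerful as the Cellular Weisfeiler-Lehman (CWL) test. Comparisons with other tests do not reveal which inputs these networks actually confuse. In this work, we answer that question exactly for polyhedra and for simply connected cell complexes in the plane. Two such complexes, with arbitrary features, are indistinguishable by CWL if and only if one is obtained from the other by repeatedly turning over a rotationally symmetric disc, an operation known as a rotor flip. We also prove that CWL finds the faces of a cubic polyhedral graph among its rings without being given an embedding. As a result, unmodified CW Networks with the ring lifting separate all outerplanar graphs, separate each fullerene from every other connected graph, and determine the spectrum of every cubic polyhedral graph. Rotor flips can nevertheless produce exponentially many polyhedra that no choice of ring size separates.

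## 1 Introduction

Bodnar et al. [2] proposed lifting a graph to a cell complex by filling in its rings, and then passing messages between cells. They proved that the resulting CW Networks (CWNs) are strictly more powerful than the Weisfeiler-Lehman (WL) test and separate some pairs that 3-WL does not. Their intended inputs are molecules, almost all of which are planar. For such inputs one would like to know what a CWN retains about a complex, and what it loses.

In general it loses a great deal. Eitan et al. [7] showed that cellular message passing confuses connected complexes of the same size that have a common covering space. For instance, it cannot separate the square tori $C_5\times C_{20}$ and $C_{10}\times C_{10}$. Simply connected complexes escape this argument, but another difficulty remains. A ring receives the colours of its edges as a multiset, so it does not see their cyclic order. The same is true at a vertex. The colours therefore need not determine even the neighbourhood of one cell.

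We show that planarity restores all of the lost order, apart from the handedness of certain symmetric discs. Such discs were introduced in 1940 by Brooks, Smith, Stone and Tutte [3] in their work on squared rectangles, and are called rotors.

**Main Contributions.** Theorem 5 describes the CWL equivalence classes of polyhedra and of simply connected complexes in the plane: they are generated by rotor flips. Theorem 9 shows that on cubic polyhedral graphs the ring lifting of [2] suffices to recover the faces. From these we derive completeness on outerplanar graphs and on fullerenes, and show that CWL determines the spectrum wherever Theorem 5 applies. To our knowledge, no exact description of CWL equivalence on these classes was previously known.

## 2 Background

All complexes are finite regular cell complexes of dimension at most two. Cells may carry features, which serve as initial colours and are preserved by isomorphisms.

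**Definition 1.** A colouring of the cells is **equitable** if any two cells of the same colour have the same dimension, the same feature, the same multiset of boundary colours and the same multiset of co-boundary colours.

CWL refines colours using boundary, co-boundary, lower and upper adjacencies [2]. The last two are compositions of the first two, so the stable CWL colouring is the coarsest equitable one. We write $X\equiv Y$ if CWL does not distinguish $X$ and $Y$. Equivalently, some equitable colouring of $X\sqcup Y$ uses each colour equally often in $X$ and in $Y$.

**Definition 2.** A **sphere** is a complex homeomorphic to $S^2$. It is a **polyhedron** if its 1-skeleton is simple and 3-connected. A **flat complex** is a connected, simply connected complex that embeds in the plane.

A flat complex with at least one edge is a tree-like union of **blocks**. These are single edges and closed discs, glued at boundary vertices. The **completion** of a disc is the sphere obtained by attaching an outer 2-cell, which is given a new colour.

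As in [2], $k$-IC and $k$-C denote the liftings that attach a 2-cell to each induced cycle (ring) and to each simple cycle, respectively, of length at most $k$.

## 3 The Rotor Theorem

**Overview.** We first describe an operation that CWL cannot detect, and then show that it accounts for every failure of the test. All proofs are in Appendix A.

**Definition 3.** Let $X$ be a sphere with its stable colouring. A **noose** is a simple closed curve that passes alternately through $r\ge2$ distinct vertices and $r$ distinct 2-cells, and meets no other cell. A closed disc bounded by a noose is a **rotor** if it has an orientation-preserving automorphism that preserves colours and moves each vertex of the noose to the next. To **flip** the rotor, cut it out and glue it back along a reflection of the noose that takes vertices to vertices.

In a flat complex, a flip is performed in the completion of one disc block, using the stable colours of the whole complex. The other blocks stay attached at their vertices.

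**Proposition 4.** *A flip turns a sphere into a sphere and a flat complex into a flat complex. It preserves the stable colours and is not detected by CWL.*

Our main result is the converse.

**Theorem 5 (Rotor theorem).** *Suppose that one of the following holds.*

1. *$X$ and $Y$ are spheres, and $X$ is a polyhedron or has a cell whose stable colour is unique in $X$.*
2. *$X$ and $Y$ are flat complexes.*

*Then $X\equiv Y$ if and only if a sequence of rotor flips turns $X$ into a complex isomorphic to $Y$.*

The proof studies the incidences between one colour of vertices and one colour of 2-cells. If the colours do not determine how edges meet at these incidences, then the incidences form either disjoint cycles or a single highly regular connected graph. In the first case, a smallest such cycle bounds a rotor, which we remove. In the second, Euler's formula reduces the problem to a few configurations, each determined up to flips.

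Flips can change the isomorphism type in many independent ways.

**Example 6.** Take the stack of triangular prisms $C_3\times P_{L+1}$. Place a new vertex in each quadrilateral, and join it to both lower corners and to one upper corner. In layer $\ell$, use the upper left corners if $\varepsilon_\ell=+$ and the upper right corners if $\varepsilon_\ell=-$. This gives a polyhedral graph $G_\varepsilon$ on $6L+3$ vertices.

**Proposition 7.** *The graphs $G_\varepsilon$ fall into at least $2^L/12$ isomorphism classes. CWL distinguishes no two of them, whether the 2-cells are the faces or are given by $k$-IC for any $k$.*

## 4 Consequences for Molecular Message Passing

**Expressivity.** CWNs are at most as powerful as CWL, and match it when they have injective aggregators and enough layers [2, Section 4]. Theorem 5 therefore says exactly which polyhedra and flat complexes some CWN can separate. It applies directly whenever the ring complex is flat, as it is for outerplanar graphs and for benzenoids without holes lifted by 6-IC.

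**Outerplanar Molecules.** Most pharmaceutical molecules are outerplanar [1]. In their ring complexes, no flip changes the isomorphism type.

**Corollary 8.** *CWL($k$-IC) distinguishes any two non-isomorphic outerplanar graphs, with arbitrary vertex and edge features, whose rings have length at most $k$.*

**Cage Molecules.** The rings of a polyhedral graph include its faces, but there may be many others, and the lifting does not mark which are which. In the cubic case the test works this out.

**Theorem 9.** *Let $G$ be a cubic polyhedral graph whose faces have length at most $k$, and use the lifting $k$-IC or $k$-C. No stable colour is shared by a face and a non-facial cycle of $G$. If $H$ is any connected graph that CWL does not distinguish from $G$, then $H$ is planar and has an embedding obtained from that of $G$ by rotor flips.*

**Corollary 10.** *Let $G$ be a featureless cubic polyhedral graph whose faces have at most six sides, such as a fullerene. For every $k\ge6$, CWL($k$-IC) distinguishes $G$ from every connected graph not isomorphic to it.*

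By comparison, WL distinguishes no two cubic graphs of the same order.

**Spectra.** A property that survives rotor flips is determined by CWL, however global it appears.

**Corollary 11.** *Under the hypotheses of Theorem 5, if $X\equiv Y$, then their 1-skeleta have the same adjacency spectrum, the same Laplacian spectrum and the same number of spanning trees. The same holds for $G$ and $H$ in Theorem 9.*

In particular, CWL determines the Hückel energy levels of these molecular graphs. The two tori in the introduction show that the statement fails in genus one.

## 5 Related Work, Discussion and Conclusion

**Planar graphs.** García et al. [9] recently proved that 3-WL, in the numbering of [2], identifies every planar graph. That test colours all pairs of vertices, whereas CWL on a sphere colours linearly many cells. Together with their theorem, Proposition 7 shows that the ring lifting does not subsume 3-WL, even on polyhedra and with unbounded ring size. Our Lemma 15 resembles the division of edge colours into three types by Kiefer and Neuen [14]. Their argument uses pair colours, which are not available here.

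**Complete architectures.** Completeness has been obtained on planar graphs from canonical decompositions and codes [5], on outerplanar graphs from a purpose-built graph transformation [1], and on embedded graphs from higher-order tests that receive the cyclic orders [4]. Our results concern the existing test, which receives no cyclic order.

**Borrowed ideas.** Rotors, and the invariance of their electrical response under flips, come from [3]; see also [15]. The calculation in Corollary 11 is essentially theirs. Lemma 13 is the covering argument behind Delaney-Dress symbols [6]. Theorem 9 combines averaging over colour classes [10] with an extremal characterisation of the 2-faces of a simple polytope. The latter is due to Joswig, Kaibel and Körner [12], following Kalai [13], and in linear programming form to Friedman [8]. We reprove the case we need.

**Limitations.** Theorem 5 does not cover non-polyhedral spheres in which every colour is repeated, or ring complexes that are not planar. We do not claim a converse to Theorem 9, since long rings may detect some flips. Its degree assumption cannot simply be dropped. If a vertex of degree three is added in each of four alternate faces of an octahedron, all eight original triangles receive the same colour, although only four remain faces. Our results concern separating power and give no guarantee about training.

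**Conclusion.** On polyhedra and flat complexes, aggregating multisets loses only the handedness of rotors. Any method that improves on the separating power of CWNs on these inputs must do so by detecting a rotor flip. Refining flags or darts instead of cells, as in the classical algorithm of Hopcroft and Tarjan [11], is one way to do this.

## A Proofs

### A.1 Labelled Tilings

Our induction needs objects more general than spheres. A **tiling** is a connected simple bipartite graph $Q$ of minimum degree at least two, drawn on $S^2$. To distinguish its parts from cells, we call them black and white *nodes*, *arcs* and *tiles*. The length of a tile is the length of its boundary walk.

A **flag** is a side of an arc, pictured as the triangle between that arc and the centre of the tile on that side. For a flag $\phi$, let $\tau\phi$ be the other side of its arc. Let $\alpha\phi$ and $\beta\phi$ be its neighbours along the boundary of its tile, at its black end and its white end respectively.

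**Definition 12.** A **family** is a finite set of tilings with colours on the nodes and labels $\lambda$ on the flags. Black and white nodes have different colours, and all members use the same set of labels. Throughout the family we require:

- **(S1)** The label $\lambda(\phi)$ determines $\lambda(\alpha\phi)$, $\lambda(\beta\phi)$, the colours of both nodes of $\phi$, and the length of its tile.
- **(S2)** The colour of a node determines the multiset of labels of the flags at that node.

The *radial graph* of a sphere has a black node for each vertex, a white node for each 2-cell and an arc for each incidence between them. It is a tiling whose tiles have length four and correspond to the edges. Conversely, every tiling with tiles of length four arises in this way. Its flags are the chains $v\prec e\prec f$. Given an equitable colouring $c$, the labels $(c_v,c_e,c_f)$ satisfy (S1) and (S2).

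A rotor in a labelled tiling is a closed disc, bounded by a cycle, with a label-preserving automorphism that rotates the cycle by two arcs. A flip reglues it along a reflection that keeps black nodes black. For radial graphs this is Definition 3. Two labelled tilings are **flip-equivalent** if flips make them isomorphic. Isomorphisms preserve labels and may reverse orientation.

A rotor contains no chord of its boundary cycle. Indeed, a chord would span at least three arcs in both directions, and so would cross its rotated image. Flips therefore keep a tiling simple.

**Proof of Proposition 4.** The flipped radial graph is again a tiling with tiles of length four, so it defines a sphere. By the rotational symmetry, all vertices of the noose meet the same multiset of edge colours inside the rotor. The same holds for its 2-cells. Every cell therefore keeps its boundary and co-boundary colours. The old and new complexes together are equitably coloured, with equal colour counts. In the flat case, boundary vertices of the disc remain boundary vertices, so the result is flat. ∎

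**Lemma 13.** *Let $S$ and $S'$ be spheres or closed discs assembled from labelled flags. Suppose the label of a flag determines which of its three sides lie on the boundary, the labels across its other sides, and the number of flags around each of its interior corners. If $\phi\in S$ and $\psi\in S'$ have the same label, then some isomorphism $S\to S'$ maps $\phi$ to $\psi$.*

**Proof.** Take one triangle for each pair of equally labelled flags of $S$ and $S'$. Glue these triangles by crossing the corresponding side in both coordinates. The hypotheses make both projections local homeomorphisms, including at corners. The component of $(\phi,\psi)$ therefore covers $S$ and $S'$. Both are simply connected, so both coverings are isomorphisms. ∎

### A.2 Classes and Regions

Fix a family. The **class** of an arc is the pair $\kappa=(A,B)$ of colours of its black and white ends. Let $Q_\kappa$ be the subgraph formed by the arcs of class $\kappa$. By (S2), all $A$-nodes have the same degree $p\geq1$ in $Q_\kappa$, and all $B$-nodes have the same degree $q\geq1$.

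A class is **tight** if $\lambda(\phi)$ determines $\lambda(\tau\phi)$ on its flags throughout the family, and **loose** otherwise. If $p=1$, each $A$-node carries exactly two flags of the class. They are exchanged by $\tau$, so (S2) makes the class tight. The same holds if $q=1$. Hence loose classes have $p,q\ge2$.

A **region** of $\kappa$ is a component of $S^2\setminus Q_\kappa$ in some member. Two regions have the same **type** if some label occurs in both.

**Lemma 14.** *Regions of the same type contain the same labels. If one of them is an open disc, then so is the other, and they contain each label equally often.*

**Proof.** Form an auxiliary graph by joining each flag to its tile and to those of its nodes that lie outside $Q_\kappa$. Every arc of another class has an end outside $Q_\kappa$, so the components of this graph correspond to the regions. Colour its flags by label, its nodes by colour and its tiles by their multisets of labels. By (S1) and (S2), the colour of each element determines the multiset of colours of its neighbours. Double counting shows that two components sharing a colour have the same colours in the same proportions.

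The Euler characteristic of a region is the number of its interior nodes, minus the number of its interior arcs, plus the number of its tiles. Share the contribution of each of these equally among its flags. The amount received by a flag then depends only on its label. The Euler characteristics of two regions of one type thus differ by the same positive factor as their label counts. A region has Euler characteristic at most one, with equality exactly when it is a disc. If one region is a disc, the other has a positive integer characteristic, and so the factor is one. ∎

**Lemma 15.** *A class with $p,q\ge2$ is of one of two forms.*

- *It is a **belt**: in every member, $Q_\kappa$ is a disjoint union of cycles, and the two sides of each cycle have different types.*
- *It is **central**: in every member, $Q_\kappa$ is connected and each type has at least two regions.*

**Proof.** Suppose $\kappa$ is not central. We claim that in some member, a component $K$ of $Q_\kappa$ borders a region $R$ and no other region of the same type. This is immediate if $Q_\kappa$ is connected and some type has only one region. If $Q_\kappa$ is disconnected, its components and its non-disc regions form a tree whose leaves are components. A leaf borders exactly one non-disc region, and Lemma 14 gives the claim.

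Every label of the class occurs at every node of $K$, so every node of $K$ lies on $R$. Thus $K$ is outerplanar and has a node of degree two. By symmetry, assume $q=2$. Both arcs at each white node border $R$, so every arc of $K$ does. Hence $K$ contains no three internally disjoint paths with common ends, and its blocks are arcs or cycles. An end block is a cycle of length at least four with at most one cut node. It contains a black node of degree two, so $p=2$.

Therefore $K$ is a cycle whose sides have different types. By (S2), the same holds for every component in every member. ∎

Now let $\kappa$ be central, so that all its regions are discs. A **sector** is the gap between two consecutive arcs of $Q_\kappa$ at a node. For a type $t$, every black node has the same number $a_t$ of sectors of that type, and every white node has the same number $b_t$. Every region of type $t$ has the same boundary length $2k_t\ge4$. Double counting and Euler's formula give

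$$
\frac{a_t}{p}=\frac{b_t}{q},\qquad \frac1p+\frac1q+\sum_t\frac{a_t}{p\,k_t}>1. \tag{1}
$$

**Lemma 16.** *For a central class, the following statements hold, as do their versions with black and white exchanged.*

1. *The embedded graphs $Q_\kappa$ of any two members are isomorphic by a map preserving node colours and region types. Every region is bounded by a cycle.*
2. *If $a_t\ge3$ and $k_t\ge3$, then $b_t\le2$ and $(a_t,k_t)$ is one of $(3,3),(3,4),(3,5),(4,3),(5,3)$.*
3. *If $a_t=2$ and $k_t\ge4$, then either $t$ is the only type and $p=2$, or $(p,q)=(4,2)$ and there is exactly one other type $t'$, with $k_{t'}\le3$.*

**Proof.** Since $k_t\ge2$, (1) gives $1/p+1/q>1/2$. So either $\min(p,q)=2$, or $\{p,q\}$ is one of $\{3\},\{3,4\},\{3,5\}$. The first part of (1) allows at most $\gcd(p,q)$ types. This leaves three cases.

- (i) There is one type, and $1/a_t+1/b_t+1/k_t>1$.
- (ii) There are two types and $\min(p,q)=2$. Every arc separates the two types. If $q=2$, then $b_t=1$, $p=2a_t$ and $1/a_t+1/k_t+1/k_{t'}>1$. If $p=2$, then $a_t=1$.
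- (iii) There are two or three types and $p=q=3$. Here $a_t=b_t\le2$. If $a_t=2$, then $2/k_t+1/k_{t'}>1$, so $k_t\le3$.

Statements 2 and 3 follow from these inequalities.

For statement 1, relabel each flag of $Q_\kappa$ by the pair consisting of its own type and the type across its arc. Then $\tau$ reverses the pair. In cases (i) and (ii), moving along a region boundary preserves the pair. In case (iii), it replaces the second entry by the type of the third sector at the node. This is determined because all nodes have the same multiset of types.

Lemma 13 now gives the required isomorphism. Every new label occurs at every node, so the lemma also shows that the automorphisms of $Q_\kappa$ are transitive on black nodes and on white nodes. An end block contains a black node and a white node that are not cut nodes. Hence $Q_\kappa$ is 2-connected, and its regions are bounded by cycles. ∎

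### A.3 Proof of the Rotor Theorem

We simplify a family by merging tiles. The next lemma carries flips back to the original family.

**Lemma 17.** *Suppose each member of a family $\mathcal F$ is obtained from a member of a family $\mathcal F'$ by filling its tiles with labelled discs. Suppose the rule for filling a tile depends only on its labels and has one of two forms:*

- *(a) every label-preserving isomorphism between such tiles extends to their fillings;*
- *(b) the filling is a copy of a fixed rotor, glued in any way that matches black nodes with black nodes.*

*If all members of $\mathcal F'$ are flip-equivalent, then so are all members of $\mathcal F$.*

**Proof.** Any two fillings of one labelled tiling $Z$ are related by flips of the rotors in (b). Now let $D$ be a rotor of $Z$. Orient the sphere and choose a filling in which all copies of each fixed rotor have the same handedness. The rotation of $D$ preserves orientation, so it extends to fillings of both forms. Thus the filled $D$ is a rotor, and flipping it gives a filling of the flipped $Z$. Repeat this along a sequence of flips. ∎

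We use one of two hypotheses on a family.

**(U)** In some member there is a node or tile whose flags carry labels that occur on no other flags of that member.

**(P)** In some member, every 4-cycle bounds a tile. Moreover, on every tile of length four:

- $\lambda\beta=\lambda$ if its black nodes have equal colours and its white nodes do not;
- $\lambda\alpha=\lambda$ if its white nodes have equal colours and its black nodes do not;
- $\lambda\alpha\beta=\lambda$ if both pairs have equal colours.

Under (U) no class is central. The distinguished node cannot lie in $Q_\kappa$, because $p,q\ge2$ forces both colours of $\kappa$ to be repeated. The distinguished node or tile therefore lies in a region that is the only one of its type in that member.

**Proposition 18.** *All members of a family satisfying (U) or (P) are flip-equivalent.*

**Proof.** We use induction on the number of loose classes and, subject to that, on the number of classes. If no class is loose, Lemma 13 shows that all members are isomorphic.

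**Step 1: some loose class is a belt.** Among all disc regions of loose belts, choose a region $R$ with the fewest flags. Let $\kappa$ be its class and $t$ its type. In each member, the regions of type $t$ have pairwise disjoint closures, since each is bounded by its own cycle of $Q_\kappa$.

We claim that all arcs inside $R$ are tight. Suppose $R$ contains an arc of a loose class $\kappa'$. One colour of $\kappa'$ is not a colour of $\kappa$, and all nodes of that colour lie in regions of type $t$. So do all arcs of class $\kappa'$. The component of $Q_{\kappa'}$ containing the given arc therefore lies in $\overline R$.

If $\kappa'$ is a belt, an innermost cycle of $Q_{\kappa'}$ in $\overline R$ bounds a disc region with fewer flags than $R$. If $\kappa'$ is central, all of $Q_{\kappa'}$ lies in $\overline R$, so $R$ is the only region of type $t$ in its member. The complement of $\overline R$ then lies in one region of $\kappa'$ and carries labels that occur nowhere else. That region is the only one of its type. Both cases are contradictory, and the claim follows.

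Each node on the boundary of $R$ carries exactly two flags of class $\kappa$ and type $t$. By (S2), and because each label of the class occurs at both colours, they carry the same pair of labels at every node. The labels along the inside of the boundary therefore alternate between some $x$ and $y$, which may be equal. The same is true along the outside. By Lemma 13, $\overline R$ is a rotor and every region of type $t$ is a copy of it.

Delete the interior of every region of type $t$, so that it becomes one tile. Label each flag of a new tile by a starred copy of the label across its arc. The result is a family in which $\kappa$ is tight, and no tight class has become loose.

Hypothesis (P) persists, since we have passed to subgraphs and the labels of the new tiles alternate. Hypothesis (U) also persists. If the distinguished node or tile was deleted, its region was the only one of type $t$, and the new tile takes its place. Induction and Lemma 17 finish this case.

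**Step 2: all loose classes are central.** Then (U) fails, so (P) holds. Any two central classes share a colour. Otherwise one would lie inside a single region of the other, and that region would be the only one of its type. Each class has one black and one white colour, so all central classes share the same colour. By symmetry, assume it is a black colour $A$. The loose arcs thus form a connected subgraph, whose complementary regions are discs.

If some class is tight, delete all tight arcs and all nodes left isolated, keeping the labels of the remaining flags. Cut each new tile out along its boundary and apply Lemma 13 to its former contents. This shows that (S1) holds and that the fillings have form (a) in Lemma 17. Condition (S2) is inherited.

To check (P), consider a new tile of length four in the member where all 4-cycles bound tiles. One side of its boundary was already a tile. If that is the opposite side, then the whole loose subgraph is this 4-cycle. Centrality then gives both sides the same type, and so the same number of flags. In either case the new tile was already a tile, so (P) persists. The number of classes has decreased, and induction applies.

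We may now assume that every class is loose and central, and that every black node has colour $A$.

**Step 3: there are at least two classes.** Call a tile *mixed* if it has length four and its two white nodes have different colours. We claim that every class $\kappa=(A,B)$ meets a mixed tile.

Work in the member where all 4-cycles bound tiles. Let $\kappa'=(A,B')$ be another class. The $B'$-nodes lie in the regions of $\kappa$ of one type $t$. In one such region, choose a shortest boundary path whose black ends have a common neighbour $z$ inside the region. If the path has length two, it forms a 4-cycle with $z$, and this cycle bounds a mixed tile.

Otherwise $k_t\ge4$. A black node in the interior of the path has no arc into the region. Such an arc would lead to $z$, or to a white node whose other neighbours lie on the path, and either would give a shorter path. So some black sector of type $t$ is *empty*, meaning that $\alpha$ exchanges its two flags of class $\kappa$.

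Emptiness is determined by labels. Hence every black node has the same number $i\ge1$ of empty sectors of type $t$, and every region of type $t$ has the same number $j$ of empty black sectors. Double counting gives $i/a_t=j/k_t$.

Since $Q_{\kappa'}$ is connected and enters at least two regions of type $t$, some black node has two non-empty sectors of that type. Therefore $1\le i\le a_t-2$. It follows that $a_t\ge3$, $k_t\ge4$ and $\gcd(a_t,k_t)>1$. This contradicts Lemma 16(2) and proves the claim.

Next we show that some class has $q=2$. Suppose not, and let $(p_h,q_h)$ be the degrees of the classes. A simple bipartite planar graph has fewer than twice as many arcs as nodes, which gives

$$
\sum_h p_h\Bigl(1-\frac2{q_h}\Bigr)<2 .
$$

Every term is at least one unless $(p_h,q_h)=(2,3)$, so some class has these degrees. Let $x$ be a label of this class on a mixed tile. By (P), $\beta$ preserves $x$, so $x$ occurs an even number of times among the six flags at a white node. Its proportion among the flags of the class is thus a multiple of $1/3$. Counting at a black node shows that it is also a multiple of $1/4$. Hence $x$ is the only label of the class. The class is then tight, a contradiction.

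Take a class $(A,B)$ with $q=2$ and a mixed tile $T$ with white colours $B$ and $B'$. Every $B$-node lies on a tile labelled like $T$. Its other tile has length greater than four. Otherwise, in the member where all 4-cycles bound tiles, the sphere would consist of these two tiles and at most one more. It would have at most three white nodes, whereas two central classes require at least four.

Delete all $B$-nodes. Each copy of $T$ is absorbed by the other tile at its $B$-node, whose boundary now passes through a $B'$-node instead. Give the two new flags of that tile the labels of the two flags they replace. The surviving tiles keep their lengths and label sequences. Each black node loses a fixed multiset of labels, and each $B'$-node exchanges one fixed multiset for another. We obtain a family with fewer loose classes. It satisfies (P), because its tiles of length four are unchanged tiles of the old family.

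The old family is recovered by cutting off a copy of $T$ at every white corner that carries the transferred labels. Since $\lambda\beta=\lambda$ on $T$, this rule has form (a). Induction and Lemma 17 finish this case.

**Step 4: there is one class.** The regions are now the tiles, and they are bounded by cycles. If every tile is a rotor, take the isomorphism of Lemma 16(1). On each tile it either preserves the two alternating labels or exchanges them. Flipping the tiles of the second sort finishes the proof.

Suppose that the tiles of some type $t$ are not rotors. By (P), $k_t\ge3$. Define the *kind* of a sector as the unordered pair of its labels. By (S1), either label determines the kind. If there were only one black kind and one white kind in type $t$, the labels would alternate. By symmetry, we may therefore assume there are at least two black kinds.

The proportion of each kind among the black sectors of type $t$ is a multiple of both $1/a_t$ and $1/k_t$. Thus $\gcd(a_t,k_t)>1$. The same reasoning applies to white kinds, with $b_t$ in place of $a_t$.

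If $a_t\ge3$, Lemma 16(2) gives $a_t=k_t=3$ and $b_t\le2$. There is then only one white kind $\{x,y\}$, so the black kinds are $\{x,x\}$ and $\{y,y\}$. Each has proportion $1/2$, which is not a multiple of $1/3$. Hence $a_t=2$, the number $k_t$ is even and at least four, and each black node has one sector of each of two kinds. In particular, every type with $k_t\le3$ consists of rotors.

A label of type $t$ is determined by its black kind and its white kind. Indeed, two labels sharing both kinds would be exchanged by $\alpha$ and by $\beta$, and would alternate around the tile. Lemma 16(3) leaves two possibilities.

In the first, $t$ is the only type and $p=2$. Then $\tau$ exchanges the two black kinds. If there are several white kinds, the preceding argument gives $q=2$ and shows that $\tau$ exchanges the two white kinds as well. In either case the class is tight, a contradiction.

In the second, $(p,q)=(4,2)$ and the other type $t'$ consists of rotors. Since $b_t=1$, type $t$ has one white kind $\{x,y\}$ and black kinds $\{x,x\}$ and $\{y,y\}$. Temporarily relabel each flag of type $t'$ by $x^*$ or $y^*$, according to the label across its arc. Around every black node the sectors are, in order, of kind $\{x,x\}$, of type $t'$, of kind $\{y,y\}$ and of type $t'$. Hence both $\alpha$ and $\beta$ exchange $x^*$ and $y^*$.

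Lemma 13 applies to the temporary labels. It gives an isomorphism between any two members that preserves types and preserves the original labels on type $t$. Flipping tiles of type $t'$ corrects the remaining labels. ∎

**Proof of Theorem 5.** One direction is Proposition 4. For the other, let $X\equiv Y$, and use their common stable colouring.

*Spheres.* The two radial graphs form a family. A cell of unique colour gives (U). If $X$ is a polyhedron, two faces with two common vertices share the edge between those vertices, so every 4-cycle of its radial graph bounds a tile. The label conditions in (P) follow from the form $(c_v,c_e,c_f)$ of the labels. Proposition 18 applies.

*Flat complexes.* We may assume that there is an edge. The blocks are the components of the incidence graph between edges and 2-cells. Say that two blocks have the same type if they share an edge colour. As in Lemma 14, such blocks have proportional colour counts on edges and 2-cells.

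Colours determine whether an edge lies on the boundary of a disc and whether a vertex is interior to one. In a disc, each boundary vertex meets exactly two boundary edges, and each interior vertex has its full degree. The vertex counts are therefore proportional too. Every block has Euler characteristic one, so blocks of the same type have equal counts. By the same observations, the colour of a vertex determines how many blocks of each type contain it.

The incidence trees between vertices and blocks are thus equitably coloured. All their leaves are vertices, so each tree has a unique centre, which we take as its root. When leaves are repeatedly stripped, the round in which a tree node disappears depends only on its colour. Hence the two roots have the same colour, and the parent of a tree node differs in colour from all its children.

Let $v$ be a vertex of a block $D$. If $D$ is the parent of $v$, it is the only block of its type at $v$. If $v$ is the parent of $D$, it is the only vertex of its colour in $D$. In both cases, the colour of $v$ and the type of $D$ determine the multiset of colours of the edges of $D$ at $v$.

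The colouring is therefore equitable on the disjoint union of the blocks of one type. For discs, it remains equitable on their completions, and the outer cell gives (U). By Proposition 18, flips make all blocks of one type isomorphic as coloured complexes. Such isomorphisms match parent vertices, and equally coloured vertices have equally many child blocks of each type. Assembling them from the root gives an isomorphism of the flipped complexes. Flips are reversible, so the theorem follows. ∎

### A.4 Proofs of the Remaining Results

**Proof of Proposition 7.** The added vertices are exactly those of degree three. An isomorphism $G_\varepsilon\to G_{\varepsilon'}$ therefore restricts to one of the twelve automorphisms of $C_3\times P_{L+1}$. This automorphism and $\varepsilon$ determine $\varepsilon'$, which gives the bound.

The triangles between layers are separating cliques, so every induced cycle lies in one layer. Each layer is isomorphic to a standard layer by a map preserving top and bottom, whatever its sign. Colour cells by their layer and their orbit under the rotation of order three of the standard layer. For each horizontal triangle, use one colour for its vertices, one for its edges and one for its 2-cell, if present. This colouring is equitable, with the same parameters and counts for every $\varepsilon$. ∎

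**Proof of Corollary 8.** The rings of an outerplanar graph are the bounded faces of an outerplanar embedding. Each component therefore lifts to a flat complex. Components sharing a colour have proportional colour counts and Euler characteristic one, so their counts are equal. We may thus pair off the components. By the proof of Theorem 5, it suffices to show that a flip preserves the coloured isomorphism type of a disc block.

The noose of a rotor avoids the outer cell, whose colour is unique. Consider the side of the noose that does not contain that cell. Every vertex lies on the outer cell, so no vertex is strictly inside this side. Its edges form a connected simple outerplanar graph on the vertices of the noose.

This graph is regular, because these vertices have equal degrees both in the block and inside the rotor. It is therefore a single edge or the polygon through the vertices in order. Each 2-cell of the noose meets exactly one of its edges. These 2-cells have equal multisets of edge colours on each side of the noose, so all these edges have the same colour. Every reflection of the noose thus extends to this side, and the flip yields an isomorphic block. ∎

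**Proof of Theorem 9.** Let $G$ have $n$ vertices. For a lifted cycle $C$, let $x_C$ be the proportion of faces in its stable colour class. Then $\sum_C x_C=n/2+2$, the number of faces.

By equitability, $\sum_{C\ni e}x_C$ is constant on each class $E$ of edges, and $|C\cap E|$ is constant on each class of cycles. Hence

$$
\sum_{e\in E}\sum_{C\ni e}x_C=\sum_C x_C\,|C\cap E|=\sum_{F\text{ a face}}|F\cap E|=2|E|.
$$

Every edge is therefore covered with weight two. Since $G$ is cubic, every pair of edges at a vertex is covered with weight one.

By Steinitz's theorem, $G$ is the graph of a convex 3-polytope. Take a generic affine height function. Call a pair of edges at a vertex *extremal* if both go up or both go down. The highest and lowest vertices have three extremal pairs each, and every other vertex has one. If $\operatorname{ext}(C)$ is the number of extremal pairs along $C$, then

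$$
n+4=\sum_C x_C\operatorname{ext}(C)\ \ge\ 2\sum_C x_C=n+4 .
$$

So $x_C>0$ forces $\operatorname{ext}(C)=2$ for every generic height.

A non-facial cycle follows some face for at least two edges and then leaves it. It therefore contains four consecutive vertices that are affinely independent. Give them heights $0,1,0,1$ and perturb the height function to a generic one. Then $\operatorname{ext}(C)\ge4$, so $x_C=0$. This proves the first statement.

In the lifting of $H$, keep only the 2-cells whose colours are facial in $G$. The graph $H$ is cubic and each edge lies in two of these cells, so each pair of edges at a vertex lies in exactly one. They form a closed connected surface of Euler characteristic two, which is a sphere. Removing whole colour classes of 2-cells preserves equitability, so Theorem 5 applies. ∎

**Proof of Corollary 10.** By Theorem 9, it suffices to show that every reflection of the noose of a rotor extends to one of its sides, ignoring colours. Let the noose be $v_1,f_1,\dots,v_r,f_r$. If $r=2$, one side contains only a single edge, so assume $r\ge3$.

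A side has *shape* $(d,j)$ if each $v_i$ has $d$ edges on that side and each $f_i$ has $j$. Both sides have shapes. Their values of $d$ sum to three, and their values of $j$ sum to at most six. Thus either the other side has shape $(2,1)$ or $(1,j)$ with $j\le3$, or the rotor has shape $(2,j)$ with $j\le2$ or $(1,j)$ with $j\le4$. We treat these shapes by induction on the number of edges.

Shape $(2,1)$ is a polygon, shape $(1,2)$ is a star, and shape $(1,1)$ is impossible for $r\ge3$. The first two admit every reflection.

In shape $(1,j)$ with $j\ge3$, let $v_i'$ be the other end of the edge at $v_i$. This edge separates $f_{i-1}$ from $f_i$, so it is not the edge at another $v_h$, and $v_i'$ is off the noose. If $v_i'=v_h'$ for $h\ne i$, the two edges share a face because $G$ is cubic, and this forces $j=2$. Moving the noose to the $v_i'$ therefore removes a mirror-symmetric layer and leaves shape $(2,j-2)$. If the original side was a rotor, so is the new one.

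Shape $(2,2)$ arises only for a rotor. Let $m_i$ be the middle vertex of the path along $f_i$, and let $g_i$ be the third face at $v_i$. These are off the noose because a rotor has no chords. We have $m_{i-1}\ne m_i$ because $G$ is simple, and $g_i\ne g_{i+1}$ because $m_i$ has degree three. A non-trivial rotation of a disc fixes only its centre, so the $m_i$ are distinct, as are the $g_i$. The noose through them removes a mirror-symmetric layer and bounds a rotor of shape $(1,j')$. Here $j'$ is two less than the length of $g_i$, so $j'\le4$. ∎

**Proof of Corollary 11.** Let $M$ be the adjacency matrix or the Laplacian, and consider a rotor in a sphere. In $zI-M$, eliminate the vertices strictly inside the rotor by taking a Schur complement. The determinant of the eliminated block is unchanged by the flip.

The remaining contribution of the rotor is a symmetric matrix on the vertices of the noose that commutes with the cyclic shift. Its $(i,j)$ entry depends only on $\pm(i-j)$ modulo $r$, so it is invariant under reflections. Hence $\det(zI-M)$ is unchanged. This argument allows any diagonal entries that depend only on colours.

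For flat complexes, eliminate the blocks from the leaves of the incidence tree towards its root. Eliminating everything below a vertex contributes a factor to the determinant and changes that vertex's diagonal entry. By induction, both effects depend only on its colour. Indeed, blocks of one type are flip-equivalent, and the preceding argument applies for every value of the diagonal entry at the parent vertex, whose colour is unique in the block.

The two spectra therefore agree, and the matrix-tree theorem gives equality of the numbers of spanning trees. The statement for $G$ and $H$ follows from Theorem 9. ∎
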